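\documentclass[11pt,centertags]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{Assumption}{Assumptions on the Matrix Ensemble}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Def}{Def}

\begin{document}

\title[Random Matrices with Unpredictable Rows]{The Circular Law and Brown Measure Limits for Random Matrices with Unpredictable Rows}
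\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n\times n$ random matrices whose entries have bounded mean square, with no independence assumed within or between the rows. Suppose that a typical row cannot be located, from the other rows, near one of $e^{o(n)}$ affine subspaces of codimension proportional to $n$. We prove that the limiting singular value distributions of the shifted matrices then determine the limiting eigenvalue distribution. The hypothesis holds if each entry is uniformly non-degenerate given all the others. It also holds if the differential entropy of a row given the others is on average at least $-Cn$, and this order cannot be lowered. Under additional moment and conditional centering assumptions we obtain the circular law. The proof uses no bound on the least singular value.
\end{abstract}

\maketitle

\section{Introduction}

Most limit theorems for the eigenvalues of non-Hermitian random matrices follow Girko \cite{Gir84} and pass through the singular values of the shifts $\frac1{\sqrt n}A_n-z$. The bulk of these singular values can be found by Hermitian methods, which tolerate a good deal of dependence. The difficulty is to show that the smallest ones make a negligible contribution to the logarithm of the determinant. For i.i.d.\ entries this was done by Bai \cite{Bai97} under density and moment assumptions. Tao and Vu \cite{TV10} removed the extra assumptions by means of inverse Littlewood--Offord theory. See \cite{BC12} for a survey.

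For dependent entries this step has been carried out one model at a time (see for example \cite{Ada11,AC15,ACW16,HH26,NV13}). The general results known to us rest on regularity of the law at microscopic scales. Tikhomirov \cite{Tik20} bounds the least singular value for independent rows whose low-dimensional marginals have bounded densities. Alt and Kr\"uger \cite{AK21} allow decaying correlations among all entries, and require conditional densities. Connell and Patel \cite{CP18}, whose paper is our starting point, ask how much dependence the circular law can bear. They take independent rows and bound the averaged mass of thin neighborhoods of subspaces of every codimension, including codimension one. The newer methods of \cite{SSS25,HS26} concern independent entries.

In this paper we show that one geometric condition is enough. It involves only codimensions of order $n$ and distances of order $\sqrt n$, and it requires neither a density nor any independence.

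Let $A_n$ be a random $n\times n$ matrix with entries $x_{ij}$ and rows $X_1,\dots,X_n\in\C^n$. Write $X_{-i}$ for the collection of rows other than $X_i$, and $B_n=\frac1{\sqrt n}A_n$. For a square matrix $M$, let $\mu_M$ and $\nu_M$ be the empirical distributions of its eigenvalues and of its singular values $s_j(M)$.

\begin{definition}\label{def:pred}
A \emph{$(\delta,\eps)$-predictor} assigns to each $i$ and each value of $X_{-i}$, in a Borel way, a list of at most $e^{\eps n}$ affine subspaces of $\C^n$ of codimension at least $\delta n$. It \emph{catches} row $i$ if $X_i$ lies within distance $\eps\sqrt n$ of a subspace on that list.

The sequence $(A_n)$ has \emph{unpredictable rows} if for every $\delta>0$ there is $\eps>0$ such that, for every sequence of $(\delta,\eps)$-predictors, the expected fraction of rows caught has limit superior at most $\delta$.
\end{definition}

Our main theorem is as follows.

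\begin{theorem}\label{thm:main}
Suppose that $\sup_n n^{-2}\sum_{i,j}\E|x_{ij}|^2<\infty$ and that $(A_n)$ has unpredictable rows. Then for all $R\ge1$ and $\gamma>0$,
\begin{equation}\label{eq:main}
\lim_{\eta\to0}\limsup_{n\to\infty}\,
\P\bigg(\int_{|z|\le R}\frac1n\sum_{j=1}^n\log^+\frac{\eta}{s_j(B_n-z)}\,d^2z>\gamma\bigg)=0.
\end{equation}
Suppose in addition that, for almost every $z$, the measures $\nu_{B_n-z}$ converge weakly in probability to a non-random measure $\nu_z$. Then $\mu_{B_n}$ converges weakly in probability to
\[
\frac1{2\pi}\Delta_z\int\log s\,d\nu_z(s).
\]
In particular, if $B_n$ converges in $*$-moments, in probability, to an element $a$ of a tracial von Neumann algebra, then the limit is the Brown measure of $a$.
\end{theorem}

Given the second moment bound, each of the following implies that the rows are unpredictable (Proposition \ref{prop:suff}).
\begin{enumerate}
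\item[(U1)] There is $\kappa>0$ such that, for all $n,i,j$, the conditional law of $x_{ij}$ given $X_{-i}$ and $x_{i1},\dots,x_{i,j-1}$ gives mass at most $1-\kappa$ to every closed disk of radius $\kappa$.
\item[(U2)] The entries lie in $\K=\R$ or $\C$, and the conditional differential entropies on $\K^n$ satisfy $\frac1n\sum_i h(X_i\mid X_{-i})\ge -Cn$ for some constant $C$.
\item[(U3)] The entries are $\pm1$, and the conditional Shannon entropies satisfy $\frac1n\sum_iH(X_i\mid X_{-i})\ge(1-o(1))\,n\log2$.
\end{enumerate}
The quantities in U2 and U3 are erasure entropies in the sense of Verd\'u and Weissman \cite{VW08}. Condition U1 covers discrete Gibbs fields with bounded local energy at any temperature. Condition U2 covers rows with conditional densities bounded by $C^n$, however rough. Both are preserved when one adds a deterministic matrix. Thus the regularizing effect of a fixed multiple of Gaussian noise, found by \'Sniady \cite{Sni02}, is shared by all noise of either kind with bounded mean square.

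To identify the limit as the circular law one needs information on the bulk singular values. We use the conditions of Adamczak \cite{Ada11}, on which those of \cite{CP18} are modeled.

\begin{Assumption}\leavevmode
\begin{enumerate}
\item[(A1)] Each absolute moment of $x_{ij}$ is bounded uniformly in $n,i,j$.
\item[(A2)] Each entry has conditional mean zero given all the other entries.
\item[(A3)] For an independent index $i$, uniform in $\{1,\dots,n\}$, both $\frac1n\sum_j|x_{ij}|^2$ and $\frac1n\sum_j|x_{ji}|^2$ tend to $1$ in probability.
\end{enumerate}
\end{Assumption}

\begin{theorem}[Circular Law]\label{thm:circ}
Suppose that $(A_n)$ satisfies A1--A3 and has unpredictable rows, for instance by U1 or U2. Alternatively, suppose only that it satisfies U3. Then $\mu_{B_n}$ converges weakly in probability to the uniform distribution on the unit disk.
\end{theorem}

\begin{remark}
Condition U2 is sharp in two senses. The constant $C$ cannot be replaced by any sequence tending to infinity, even for independent entries (Example \ref{ex:rate}). Nor can the conditional entropies be replaced by the joint entropy (Example \ref{ex:joint}).

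Unpredictability is not necessary for the conclusion. Our results do not cover sparse matrices with entropy $o(n)$ per row, or ensembles such as regular digraphs, in which a row is determined by the others.
\end{remark}

Theorem \ref{thm:main} follows from a deterministic fact, Theorem \ref{thm:det}: if the integral in \eqref{eq:main} is large, then a positive fraction of the rows are caught by one of two explicit predictors. The reason is that approximate eigenvectors, which can be computed from $n-1$ rows, impose linear equations on the remaining row. A single value of $z$ may give only one equation. As $z$ varies, however, these vectors must fill a subspace of dimension proportional to $n$, because a matrix of size $o(n)$ has too few eigenvalues to make the integral large.

Distances from a row to subspaces of large codimension are used in \cite{TV10} to control the intermediate singular values. Our split between localized and spread singular vectors is modeled on that of Rudelson and Vershynin \cite{RV08}. Here the large codimensions also take care of the smallest singular values, so no Littlewood--Offord estimate is needed, even for i.i.d.\ entries (Remark \ref{rem:as}).

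\section{Unpredictable Rows}\label{sec:rows}

Throughout, $|\cdot|$ is the Euclidean norm and $\norm{\cdot}$ is the operator norm. For an $n\times n$ matrix we put $\norm{M}_2=(\frac1n\tr MM^*)^{1/2}$. An affine subspace of row vectors has the form $V=\{x:(x-y)P=0\}$, where $P$ is an orthogonal projection. Its codimension is $\rank P$, and $\dist(x,V)=|(x-y)P|$.

\begin{proposition}\label{prop:suff}
Suppose $\sup_n\E\norm{B_n}_2^2<\infty$. Then $(A_n)$ has unpredictable rows if it satisfies U1, U2, U3, or the following condition.
\begin{enumerate}
\item[(U0)] For all $\delta,\rho>0$ there is $\eps>0$ such that, for large $n$ and all $i$, almost surely every affine subspace $V$ of codimension at least $\delta n$ satisfies
\[
\P\big(\dist(X_i,V)\le\eps\sqrt n,\ |X_i|\le\rho\sqrt n\ \big|\ X_{-i}\big)\le e^{-\eps n}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Assume U0. The fraction of rows with $|X_i|>\rho\sqrt n$ is at most $\norm{B_n}_2^2/\rho^2$, whose expectation is below $\delta$ for large $\rho$. The probability that $|X_i|\le\rho\sqrt n$ and a given $(\delta,\eps/2)$-predictor catches row $i$ is at most $e^{-\eps n/2}$. Hence the rows are unpredictable.

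Next we show that U1 implies U0. Write $V$ as above and set
\[
q(x)=|x|^2+\eps^{-2}|(x-y)P|^2 .
\]
Completing squares, starting from the last coordinate, gives
\[
q(x)=\min q+\sum_{j=1}^n d_j\,|x_j-p_j(x_1,\dots,x_{j-1})|^2
\]
with affine functions $p_j$. Here $1\le d_j\le1+\eps^{-2}$ and $\prod_jd_j=(1+\eps^{-2})^{\rank P}$. So the set $J$ of indices with $d_j\ge(1+\eps^{-2})^{\delta/2}\ge\eps^{-\delta}$ has $|J|\ge\delta n/2$.

On the event in U0 we have $q(X_i)\le(\rho^2+1)n$. Therefore at most $(\rho^2+1)\kappa^{-2}\eps^\delta n$ indices $j\in J$ have $|x_{ij}-p_j|>\kappa$, which is less than $\kappa|J|/2$ when $\eps$ is small. By U1, given $X_{-i}$, the number of such indices stochastically dominates a binomial variable with parameters $|J|$ and $\kappa$. Chernoff's bound shows that, for all sufficiently small $\eps$,
\begin{equation}\label{eq:ball}
\P\big(\dist(X_i,V)\le\eps\sqrt n,\ |X_i|\le\rho\sqrt n\ \big|\ X_{-i}\big)\le e^{-\kappa\delta n/16}.
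\end{equation}

For the remaining two cases fix a $(\delta,\eps)$-predictor with $\eps<1$, and let $\pi_i$ be the probability that it catches row $i$.

Assume U2, and let $V$ be on the list for row $i$. There is a real subspace $F\subset\K^n$ of dimension at least $\delta n/2$ such that $|xP|\ge\frac12|\operatorname{proj}_Fx|$ for all $x\in\K^n$. This is clear if $\K=\C$. If $\K=\R$ and $k=\rank P$, the form $x\mapsto|xP|^2$ has trace $k$, rank at most $2k$ and eigenvalues at most $1$. So at least $k/2$ of its eigenvalues are at least $\frac14$, and we let $F$ be spanned by their eigenvectors.

Let $y_V\in\K^n$ be a point nearest to $V$. Let $g_V$ be the Gaussian density on $\K^n$ centered at $\operatorname{proj}_Fy_V$, with variance $\eps^2$ in each real direction of $F$ and variance $1$ in each real direction of $F^\perp$. If $\dist(x,V)\le\eps\sqrt n$, then $|\operatorname{proj}_F(x-y_V)|\le4\eps\sqrt n$, and so
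\[
-\log g_V(x)\le n\log2\pi+8n+\tfrac12|x|^2-\tfrac12\delta n\log(1/\eps).
\]
Let $g_0$ be the standard Gaussian density and put $g=\frac12g_0+\frac12e^{-\eps n}\sum_Vg_V$. This function is determined by $X_{-i}$ and has integral at most $1$. By Gibbs' inequality,
\[
h(X_i\mid X_{-i})\le-\E\log g(X_i)\le12n+\tfrac12\E|X_i|^2-\tfrac12\pi_i\,\delta n\log(1/\eps).
\]
Averaging over $i$ gives $\frac1n\sum_i\pi_i=O\big(1/(\delta\log(1/\eps))\big)$, which is at most $\delta$ for small $\eps$.

Finally assume U3. Apply \eqref{eq:ball} to a uniform sign vector, with $\kappa=\frac12$ and $\rho=1$. For small $\eps$, it shows that each list catches at most $2^ne^{-\delta n/64}$ sign vectors. Hence $H(X_i\mid X_{-i})\le(n+1)\log2-\pi_i\delta n/64$, and $\frac1n\sum_i\pi_i\to0$.
\end{proof}

\begin{example}
Let $A_n$ have density proportional to $e^{-\mathcal H}$ with respect to a matrix of i.i.d.\ copies of a fixed non-constant variable. If changing one entry changes $\mathcal H$ by at most a constant, then U1 holds. This includes Ising and Potts models on any graph of bounded degree whose vertices are the $n^2$ positions. If the reference variable is Gaussian, it is enough that changing a whole row changes $\mathcal H$ by $O(n)$. The conditional densities of the rows are then at most $C^n$, which gives U2.
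\end{example}

We now turn to examples in which \eqref{eq:main} fails. Let $J_p$ be the nilpotent Jordan block of size $p$, and let $\Gamma_n$ have i.i.d.\ centered complex Gaussian entries of variance $1/n$. The first example is of a kind familiar from \cite{GWZ14}.

\begin{example}\label{ex:rate}
Let $\omega_n\to\infty$, with $\omega_n\le n$. Put $p=\lfloor\sqrt{\omega_n}\rfloor$ and $k=\lfloor n/p\rfloor$. Fix deterministic $k\times k$ matrices $G_k$ of norm at most $3$ that converge in $*$-moments to a circular element, and set
\[
B_n=\big((J_p\otimes G_k)\oplus0\big)+e^{-\omega_n/2}\,\Gamma_n .
\]
The entries of $A_n=\sqrt nB_n$ are independent, and $h(X_i\mid X_{-i})\ge-\omega_nn$.

The normalized trace of a word in $J_p,J_p^*$ tends to $1$ if the word contains both letters equally often, and is zero otherwise. The unbalanced $*$-moments of a circular element vanish, so $B_n$ converges in $*$-moments to a circular element.

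On the other hand, a diagonal similarity with condition number at most $\theta^{-p}$ turns $J_p$ into $\theta J_p$. With $\theta=e^{-p/4}$, this bounds the spectral radius of $B_n$ by $3\theta+e^{-\omega_n/4}\norm{\Gamma_n}$. Thus $\mu_{B_n}\to\delta_0$.
\end{example}

\begin{example}\label{ex:joint}
By the Schur decomposition, $\sqrt n\,\Gamma_n$ has the law of $U(D+Y)U^*$. Here $U$ is unitary, $D$ is diagonal, and $Y$ is strictly upper triangular with i.i.d.\ standard complex Gaussian entries, independent of $(U,D)$; see \cite[Chapter 6]{HKPV09}. Set
\[
A_n=U(D+Y+6\sqrt n\,J_n)U^* .
\]
Its relative entropy with respect to $\sqrt n\,\Gamma_n$ is at most $36n(n-1)$, and $\sum\E|x_{ij}|^2=n^2+36n(n-1)$. Hence the joint entropy of $A_n$ is at least $n^2\log(\pi e)$, the entropy of $\sqrt n\,\Gamma_n$.

The eigenvalues of $B_n$ are distributed as those of $\Gamma_n$, so the mean of $\frac1n\log|\det(B_n-z)|$ over the unit disk tends to $-\frac14$. Yet with probability tending to one, $n-1$ singular values of $B_n-z$ are at least $2$ for every $|z|\le1$. The remaining singular value must therefore violate \eqref{eq:main}.
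\end{example}

\section{Small Singular Values}\label{sec:small}

This section is deterministic. Fix $\Lambda,R\ge1$, and let $m$ be the uniform probability measure on the disk $\{|z|\le R\}$. The constants $C,C_0$ depend only on $\Lambda$ and $R$. Let $B$ be an $n\times n$ matrix with rows $b_i$ and $\norm B_2\le\Lambda$. Predictors are applied to $\sqrt nB$. We rescale their lists, so that row $i$ is caught when $b_i$ is within $\eps$ of a listed subspace.

For a square matrix $M$ put
\[
N_M(t)=\#\{j:s_j(M)\le e^{-t}\},\qquad
L(M)=\int_0^\infty N_M(t)\,dt=\sum_j\log^+\frac1{s_j(M)},
\]
and define
\[
\Def_T(B)=\frac1n\int\!\!\int_T^\infty N_{B-z}(t)\,dt\,dm(z).
\]
Up to the factor $\pi R^2$, this is the integral in \eqref{eq:main} with $\eta=e^{-T}$.

\begin{theorem}[Small Singular Values]\label{thm:det}
For every $\gamma\in(0,1)$ there is $\delta_1>0$ such that for every $\eps_1>0$ there is $\delta_2>0$ with the following property. For every $\eps_2>0$ there is $T$ and, for all large $n$, there are a $(\frac12,\eps_1)$-predictor and a $(\delta_2,\eps_2)$-predictor such that, whenever
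\[
\norm B_2\le\Lambda\quad\text{and}\quad\Def_T(B)\ge\gamma,
\]
the first catches at least $\delta_1n$ rows or the second catches at least $\delta_2n$ rows.
\end{theorem}

\subsection{Compressions}

For an orthogonal projection $P$, let $M_P$ denote $PMP$ acting on the range of $P$. Our first lemma says that a compression of small rank has little room for small singular values, on average over $z$.

\begin{lemma}\label{lem:avg}
If $\rank P=k$, then $\norm{L(B_P-z)}_{L^2(m)}\le C_0\sqrt{kn}$, where $C_0\ge1$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $B_P$. Computing the determinant in two ways and using Cauchy--Schwarz,
\[
L(B_P-z)=\sum_j\log^+s_j(B_P-z)-\sum_j\log|\lambda_j-z|
\le(\Lambda+R)\sqrt{kn}+\sum_j\log^+\frac1{|\lambda_j-z|}.
\]
Each of the last $k$ terms has $L^2(m)$ norm at most $1$.
\end{proof}

The second lemma passes approximate null vectors of $M$ to a compression whose range nearly contains them.

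\begin{lemma}\label{lem:transfer}
Let $K\ge1$, and let $\theta>0$ be sufficiently small in terms of $K$. Let $P,\Pi$ be orthogonal projections and $M$ a matrix with $\norm M_2\le K$ and $\norm{M\Pi}\le\theta$. Suppose that $(I-P)\Pi$ is a sum of at most three products $XYZ$ with $\norm X_2,\norm Y_2\le K$ and $\norm Z_2\le\theta$. Then $M_P$ has at least $\rank\Pi-32\,\theta^{1/4}n$ singular values not exceeding $\theta^{1/3}$.
\end{lemma}

\begin{proof}
A matrix $X$ has at most $\theta^{1/4}n$ singular values above $\theta^{-1/8}\norm X_2$. So it is the sum of a matrix of norm at most $\theta^{-1/8}\norm X_2$ and a matrix of rank at most $\theta^{1/4}n$. Apply this to $M$ and to every factor $X,Y,Z$. It follows that each of
\[
(I-P)\Pi\qquad\text{and}\qquad MP\Pi=M\Pi-M(I-P)\Pi
\]
is the sum of a matrix of norm at most $a=4K^3\theta^{1/2}$ and a matrix of rank at most $16\,\theta^{1/4}n$.

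Let $W$ consist of the vectors in the range of $\Pi$ that are annihilated by both low rank parts. For $v\in W$ we have $|Pv|\ge(1-a)|v|$ and $|MPv|\le a|v|$. For small $\theta$, then, $PW$ has dimension at least $\rank\Pi-32\,\theta^{1/4}n$, and $M_P$ has norm at most $2a\le\theta^{1/3}$ on it.
\end{proof}

\subsection{The First Predictor}

Given $\eps_1$, choose $\beta\in(0,\frac15)$ such that for every $n$ there are at most $e^{\eps_1n}$ subsets of $\{1,\dots,n\}$ of size at most $\beta n$. Let $e_j$ be the standard row vectors. The first predictor lists, for row $i$, all the subspaces
\[
\C e_i+\operatorname{span}\{b_j,e_j:j\in S'\},\qquad i\notin S',\quad|S'|\le\beta n .
\]
For large $n$ these have codimension at least $n/2$. Let $S_0$ be the set of rows that it catches. This set does not depend on $z$.

Let $\Pi(t,z)$ be the projection onto the span of the left singular vectors of $B-z$ with singular values at most $e^{-t}$. We say that row $i$ is \emph{involved} at $(t,z)$ if $\Pi(t,z)_{ii}\ge e^{-t/2}$. We call the pair $(t,z)$ \emph{localized} if at most $\beta n$ rows are involved.

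\begin{lemma}[Localized contribution]\label{lem:loc}
If $T$ is large in terms of $\Lambda,R,\eps_1$, then
\[
\int\!\!\int_T^\infty\mathbf 1\{(t,z)\text{ is localized}\}\,N_{B-z}(t)\,dt\,dm(z)
\le12\,C_0\sqrt{|S_0|\,n}+512\,e^{-T/16}n .
\]
\end{lemma}

\begin{proof}
Fix a localized pair with $t\ge T$. Write $M=B-z$ and $\Pi=\Pi(t,z)$, and let $S$ be the set of involved rows. Denote coordinate projections by $P_S$, and put $\theta=e^{-t/4}$. Then
\[
\norm{M^*\Pi}\le\theta,\qquad\norm{(I-P_S)\Pi}_2^2=\frac1n\sum_{i\notin S}\Pi_{ii}\le\theta^2 .
\]

Let $i\in S\setminus S_0$. The listed subspace for $S'=S\setminus\{i\}$ contains $e_i$ and the rows of $M$ indexed by $S'$. Since row $i$ is not caught, the $i$-th column of $M^*$ is at distance more than $\eps_1$ from the span of the columns indexed by $S'$. So some linear functional of norm at most $1/\eps_1$ equals $1$ on the former and vanishes on the latter. Let $G$ have these functionals as its rows for $i\in S\setminus S_0$, and zero rows elsewhere. Then $\norm G_2\le1/\eps_1$ and $GM^*P_S=P_{S\setminus S_0}$. Consequently
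\[
(I-P_{S_0})\Pi=(I-P_{S_0})\,(I-P_S)\Pi+G\,(M^*\Pi)-G\,M^*\,(I-P_S)\Pi .
\]
Apply Lemma \ref{lem:transfer} to $M^*$, with $P=P_{S_0}$ and $K=\max(\Lambda+R,1/\eps_1)$. It gives
\[
N_{B-z}(t)\le N_{B_P-z}(t/12)+32\,e^{-t/16}n .
\]
Now integrate in $t$ and $z$ and use Lemma \ref{lem:avg}.
\end{proof}

\subsection{The Second Predictor}

We measure the share of row $i$ in the small singular values by
\[
D_i=\int\!\!\int_T^\infty\mathbf 1\{i\text{ is involved at }(t,z)\}\,N_{B-z}(t)\,dt\,dm(z).
\]
Lemma \ref{lem:avg} with $P=I$ gives $D_i\le C_0n$.

\begin{lemma}[Spread contribution]\label{lem:spread}
Let $\alpha\in(0,1)$, $\eps>0$ and $\delta=(\alpha/200C_0)^2$. If $T$ is large in terms of $\Lambda,R,\alpha,\eps$, then for each $n\ge T$ there is a $(\delta,\eps)$-predictor with the following property. For every $B$ with $\norm B_2\le\Lambda$, it catches every row $i$ with $D_i\ge\alpha n$ and $|b_i|\le T$.
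\end{lemma}

\begin{proof}
Fix $i$. Write $M=M(z)=B-z$, and let $M_0$ be $M$ with row $i$ deleted. Let $\tau$ range over those of the numbers $T,2T,4T,\dots$ that are at most $n^2$. For each $\tau$ put $r=e^{-\tau}$ and define
\[
Q_\tau(z)=r^2(M_0^*M_0+r^2)^{-1},
\]
\[
\varphi_\tau(z)=\log\det(MM^*+r^2),\qquad\varphi^0_\tau(z)=\log\det(M_0M_0^*+r^2),\qquad\psi_\tau=\varphi_\tau-\varphi_\tau^0 .
\]
Neither $Q_\tau$ nor $\varphi_\tau^0$ depends on $b_i$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
e^{\psi_\tau(z)}=\frac1{[(MM^*+r^2)^{-1}]_{ii}}=r^2+(b_i-ze_i)\,Q_\tau(z)\,(b_i-ze_i)^* .
\end{equation}
Thus $b_i$ nearly satisfies a known system of linear equations wherever $\psi_\tau$ is very negative. We will describe most of that set using few bits, and then show that the equations have large total rank.

\medskip
(1) \emph{Smoothing in $z$.}
Let $\rho_\tau=\tau^{1/4}n^{-1/2}\le1$, and let a bar denote the average over the disk of radius $\rho_\tau$ about $z$. By the Cauchy--Binet formula, $\det(MM^*+r^2)$ is a sum of squared moduli of polynomials in $z$ of degree at most $n$. So $\varphi_\tau$ is subharmonic, and its Riesz measure $\frac1{2\pi}\Delta\varphi_\tau$ has mass at most $2n$. The same holds for $\varphi_\tau^0$. Put
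\[
w_\tau=\bar\varphi_\tau-\varphi_\tau,\qquad w_\tau^0=\bar\varphi_\tau^0-\varphi_\tau^0 .
\]
Each is the convolution of a Riesz measure with $\overline{\log|\cdot|}-\log|\cdot|$, a nonnegative function with integral $\pi\rho_\tau^2/4$. Hence
\begin{equation}\label{eq:smooth}
w_\tau,w_\tau^0\ge0,\qquad\int(w_\tau+w^0_\tau)\,dm\le\sqrt\tau,\qquad\psi_\tau=\bar\psi_\tau-w_\tau+w_\tau^0 .
\end{equation}

For each $\tau$, cover $\{|z|\le R\}$ by the squares of a fixed grid of side $\rho_\tau/100$ that meet it. The total number of squares, over all $\tau$, is at most $\sum_\tau Cn/\sqrt\tau\le Cn/\sqrt T$.

\medskip
(2) \emph{The list.}
A \emph{marking} is any subset of these squares. For large $T$ there are at most $e^{\eps n}$ markings. Given one, let $\Omega_\tau$ be the set of $z$ in the disk that lie in a marked square of the grid for $\tau$ and satisfy $w_\tau^0(z)\le\tau/10$. For row vectors $x$ define
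\[
q(x)=\sum_\tau e^{\tau/4}\int_{\Omega_\tau}(x-ze_i)\,Q_\tau(z)\,(x-ze_i)^*\,dm(z),
\qquad
\Sigma=\sum_\tau e^{\tau/4}\int_{\Omega_\tau}Q_\tau\,dm .
\]
Let $x_0$ be the minimizer of $q$ of least norm, and let $P$ be the spectral projection of $\Sigma$ for the interval $[1,\infty)$. Since $q\ge0$,
\begin{equation}\label{eq:q}
|(x-x_0)P|^2\le(x-x_0)\,\Sigma\,(x-x_0)^*=q(x)-q(x_0)\le q(x).
\end{equation}
If $\rank P\ge\delta n$, we put $V=\{x:(x-x_0)P=0\}$ on the list. The construction is Borel and uses only the marking and the rows other than $b_i$. It therefore defines a $(\delta,\eps)$-predictor.

\medskip
(3) \emph{The correct marking.}
Suppose now that $D_i\ge\alpha n$ and $|b_i|\le T$. Mark the squares on which $\bar\psi_\tau\le-3\tau/4$ throughout. By \eqref{eq:smooth}, $\psi_\tau\le-\tau/2$ at every point of $\Omega_\tau$. So \eqref{eq:schur} and \eqref{eq:q} give
\[
\dist(b_i,V)^2\le q(b_i)\le\sum_\tau e^{-\tau/4}\le\eps^2
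\]
for large $T$. It remains to show that $\rank P\ge\delta n$ for this marking.

\medskip
(4) \emph{An exceptional set.}
Let $\Pi_\tau(z)$ project onto the span of the right singular vectors of $M$ with singular values at most $r$. As $M_0^*M_0\le M^*M$, we have
\[
Q_\tau\ge r^2(M^*M+r^2)^{-1}\ge\tfrac12\Pi_\tau .
\]
The definition of $P$ gives $\tr((I-P)\Sigma)\le n$. Therefore
\begin{equation}\label{eq:near}
\int_{\Omega_\tau}\norm{(I-P)\Pi_\tau(z)}_2^2\,dm(z)\le2e^{-\tau/4}.
\end{equation}
Let $E$ be the set of $z$ for which at least one of the following holds:
\begin{itemize}
\item $L(B-z)>n^2$;
\item $w_\tau(z)+w_\tau^0(z)>\tau/10$ for some $\tau$;
\item $z\in\Omega_\tau$ and $\norm{(I-P)\Pi_\tau(z)}_2>e^{-\tau/16}$ for some $\tau$.
\end{itemize}
Markov's inequality, with Lemma \ref{lem:avg}, \eqref{eq:smooth} and \eqref{eq:near}, gives $m(E)\le C/\sqrt T$. By Cauchy--Schwarz and Lemma \ref{lem:avg},
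\begin{equation}\label{eq:exc}
\int_EL(B-z)\,dm(z)\le CT^{-1/4}n .
\end{equation}

\medskip
(5) \emph{The rank of $P$.}
Suppose that $z\notin E$ and that $i$ is involved at $(t,z)$, with $t\ge T$. Then $N_{B-z}(t)\ge1$, so $t\le n^2$. Choose $\tau$ with $\tau\le t<2\tau$. We have
\[
[(MM^*+r^2)^{-1}]_{ii}\ge\frac{\Pi(t,z)_{ii}}{2r^2}\ge\tfrac12e^{\tau}.
\]
Thus $\psi_\tau(z)\le-\tau+1$ by \eqref{eq:schur}, and $\bar\psi_\tau(z)\le-0.9\,\tau+1$ by \eqref{eq:smooth}.

Since $|b_i|\le T$ and $Q_\tau\le I$, formula \eqref{eq:schur} also gives $|\psi_\tau|\le2\tau$ on the disk of radius $R+2$, for large $T$. Two disks of radius $\rho$ whose centers are $d$ apart have symmetric difference of area at most $4\rho d$. Hence $\bar\psi_\tau$ varies by at most $\tau/20$ on a square of the grid. It follows that the square containing $z$ is marked, and so $z\in\Omega_\tau$.

As $z\notin E$, we now have $\norm{(I-P)\Pi_\tau(z)}_2\le e^{-\tau/16}$. Lemma \ref{lem:transfer}, with $\theta=e^{-\tau/16}$ and $K=\Lambda+R$, yields
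\[
N_{B-z}(t)\le N_{B-z}(\tau)\le N_{B_P-z}(\tau/48)+32\,e^{-\tau/64}n\le N_{B_P-z}(t/96)+32\,e^{-t/128}n .
\]
The projection $P$ is the same for all $t$ and $z$. Integrating, and using \eqref{eq:exc} and Lemma \ref{lem:avg}, we obtain
\[
\alpha n\le D_i\le CT^{-1/4}n+96\,C_0\sqrt{n\rank P}.
\]
For large $T$ the first term on the right is at most $\alpha n/2$. Hence $\rank P\ge\delta n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Put $\delta_1=(\gamma/48C_0)^2$. Given $\eps_1$, take $\beta$ and the first predictor as above, and set $\alpha=\beta\gamma/4$ and $\delta_2=(\alpha/200C_0)^2$. Given $\eps_2$, take $T$ large and take the second predictor from Lemma \ref{lem:spread}.

Suppose that $\Def_T(B)\ge\gamma$ and $|S_0|<\delta_1n$. By Lemma \ref{lem:loc}, the localized pairs contribute at most $\gamma/2$ to $\Def_T(B)$. Every other pair involves more than $\beta n$ rows, so
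\[
\sum_iD_i\ge\beta n\cdot\frac{\gamma n}2=2\alpha n^2 .
\]
Since $D_i\le C_0n$, at least $\alpha n/C_0$ rows have $D_i\ge\alpha n$. At most $\Lambda^2n/T^2$ rows have $|b_i|>T$. For large $T$ the second predictor therefore catches at least $\alpha n/(2C_0)\ge\delta_2n$ rows.
\end{proof}

\section{Proof of Circular Law}\label{sec:circ}

We now return to random matrices, beginning with the general theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
A $(\delta,\eps)$-predictor is also a $(\delta',\eps)$-predictor for each $\delta'<\delta$. So for fixed $\delta$, we can make the limiting expected fraction of caught rows as small as we like by taking $\eps$ small.

Fix $R\ge1$ and $\gamma,\xi\in(0,1)$. Choose $\Lambda$ with $\P(\norm{B_n}_2>\Lambda)\le\xi$ for all $n$, and let $\delta_1$ be given by Theorem \ref{thm:det}. Choose $\eps_1$ so that the limiting expected fraction caught by $(\frac12,\eps_1)$-predictors is at most $\xi\delta_1$. This determines $\delta_2$. Then choose $\eps_2$ so that the corresponding fraction for $(\delta_2,\eps_2)$-predictors is at most $\xi\delta_2$. Theorem \ref{thm:det} and Markov's inequality give a number $T$ with
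\[
\limsup_{n\to\infty}\P\big(\Def_T(B_n)\ge\gamma\big)\le3\xi .
\]
As $\Def_T$ decreases in $T$, this proves \eqref{eq:main}.

The rest is the usual Hermitization argument. Put
\[
U_n(z)=\frac1n\log|\det(B_n-z)|,\qquad U_{n,\eta}(z)=\int\log\max(s,\eta)\,d\nu_{B_n-z}(s),
\]
and let $U_\eta(z)=\int\log\max(s,\eta)\,d\nu_z(s)$. Then $U_{n,\eta}\ge U_n$, and
\[
\norm{U_{n,\eta}-U_n}_{L^1(m)}=\Def_{\log(1/\eta)}(B_n).
\]
On the event $\norm{B_n}_2\le\Lambda$, the measures $\nu_{B_n-z}$ with $|z|\le R$ have second moments at most $(\Lambda+R)^2$. On that event the functions $U_{n,\eta}$ are also uniformly bounded for fixed $\eta$. Since $\Lambda$ is arbitrary, the convergence of $\nu_{B_n-z}$ and dominated convergence give $U_{n,\eta}\to U_\eta$ in $L^1(m)$, in probability.

We have $\int\log|\lambda-z|\,dm(z)\ge-\frac12$ for every $\lambda\in\C$, and so $\int U_\eta\,dm\ge-\frac12$. By monotone convergence, $U_\eta$ tends in $L^1(m)$ to $U(z)=\int\log s\,d\nu_z(s)$ as $\eta\to0$. Together with \eqref{eq:main}, this shows that $U_n\to U$ in $L^1(m)$ in probability, for every $R$.

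Since $\mu_{B_n}=\frac1{2\pi}\Delta U_n$, the measures $\mu_{B_n}$ converge in probability against smooth compactly supported functions. Schur's inequality $\int|\lambda|^2d\mu_{B_n}\le\norm{B_n}_2^2$ gives tightness, so the convergence is weak.

Finally, convergence in $*$-moments to $a$ implies that $\nu_{B_n-z}$ converges to the spectral distribution of $|a-z|$. In that case $\frac1{2\pi}\Delta U$ is by definition the Brown measure of $a$.
\end{proof}

For Theorem \ref{thm:circ} we need the limit of the bulk singular values. The next lemma is the tree count of \cite{Ada11} (see also \cite[Section 3]{CP18}). We include it because we need convergence in probability without independent rows.

\begin{lemma}\label{lem:moments}
Under A1--A3, the matrices $B_n$ converge in $*$-moments, in probability, to a circular element.
\end{lemma}

\begin{proof}
The normalized trace of a word of length $k$ in $B_n,B_n^*$ is $n^{-1-k/2}$ times a sum of monomials, indexed by closed walks of length $k$ on $\{1,\dots,n\}$. Group the walks by their pattern of equal indices, and count $x_{ab}$ and $\bar x_{ab}$ as occurrences of the same entry.

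A walk in which no entry occurs exactly once visits at most $k/2+1$ indices. Call its pattern \emph{tree-like} if equality holds. The entries then form a tree, each edge is crossed once in each direction, and the monomial is $\prod_e|x_e|^2$.

The normalized sum over a tree-like pattern tends to $1$ in $L^1$. Indeed, by A1 we may drop the requirement that the indices be distinct, at a cost $O(1/n)$. Averaging over the index of a leaf produces one of the two averages in A3. By A1 and A3 it tends to $1$ in every $L^p$, $p<\infty$, when the neighboring index is uniform. H\"older's inequality lets us remove the leaf, and we conclude by induction.

The normalized sum over any other pattern tends to $0$ in $L^2$. Its second moment is $n^{-2-k}$ times a sum over pairs of walks. By A2, a pair contributes only if no entry occurs exactly once in it. If the two walks meet, they then visit at most $k+1$ indices. If they do not meet, each visits fewer than $k/2+1$ indices, as the pattern is not tree-like, so again there are at most $k+1$ in all. By A1 the second moment is $O(1/n)$.

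The limit of the normalized trace is therefore the number of tree-like patterns. This does not depend on the ensemble, so it agrees with the limit for $\Gamma_n$, which is the $*$-moment of a circular element.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circ}]
The Brown measure of a circular element is uniform on the unit disk. So the first case follows from Lemma \ref{lem:moments} and Theorem \ref{thm:main}.

Assume U3. The rows are unpredictable by Proposition \ref{prop:suff}. The chain rule gives
\[
H(A_n)\ge\sum_iH(X_i\mid X_{-i})=(1-o(1))\,n^2\log2 .
\]
Thus $A_n$ has relative entropy $o(n^2)$ with respect to a matrix $A_n'$ of independent uniform signs. Marton's inequality \cite{Mar86} says that a law with relative entropy $D$ with respect to a product measure on $N$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{ND/2}$. So we may assume that $\E\norm{B_n-B_n'}_2^2\to0$, where $B_n'=A_n'/\sqrt n$.

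By the Hoffman--Wielandt inequality, $\nu_{B_n-z}$ has the same limit as $\nu_{B_n'-z}$. Lemma \ref{lem:moments} applies to $A_n'$ and identifies this limit as that of a circular element. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{remark}\label{rem:as}
Suppose that U0 or U1 holds and that $\norm{B_n}_2$ is almost surely bounded. In the proof of Proposition \ref{prop:suff}, a row of norm at most $\rho\sqrt n$ is caught with exponentially small probability. When $\norm{B_n}_2\le\Lambda$, there are at most $\Lambda^2n/\rho^2$ other rows. Theorem \ref{thm:det} and the Borel--Cantelli lemma then give $\lim_T\limsup_n\Def_T(B_n)=0$ almost surely. So almost sure convergence of $\nu_{B_n-z}$, for almost every $z$, implies almost sure convergence of $\mu_{B_n}$.

Independent copies of a fixed variable of mean zero and variance one satisfy U1, and the almost sure convergence of $\nu_{B_n-z}$ is classical for them \cite[Corollary 4.10]{BC12}. In this special case the argument recovers the circular law of Tao and Vu \cite{TV10}.
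\end{remark}

\end{document}
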